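# NON-TERMINATION OF THE ALGORITHM "CAPACITY" ON NETWORKS WITH RANDOM CAPACITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The algorithm Capacity of Edmonds and Karp always augments along a path of largest residual capacity. Queyranne showed that it runs forever on a network with finely tuned capacities. We ask whether this can happen when the capacities are drawn at random, and show that it can. We construct one acyclic digraph with the following property: if the capacities are independent, with any common density on $(0,\infty)$, then with positive probability Capacity, started from the zero flow, is infinite however ties are broken. On parallel copies of this digraph the probability tends to one. Yet on every digraph the capacity vectors admitting an infinite run form a nowhere dense set. If distinct cuts have distinct arc sets, as in Queyranne's digraph, and the $m$ capacities are independent with densities at most $\varphi$ on $[0,1]$, the expected number of iterations is $O(m\log(2m\varphi))$. Finally, for independent uniform capacities in $\{1,\dots,U\}$, we give digraphs on which $\Omega(m\log U)$ iterations are needed with high probability.

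**Key words.** Network flows, Maximum flow problem, Average-case analysis, Smoothed analysis, Continued fractions.

## 1. Introduction

Let $D=(V,A)$ be a finite digraph with $m$ arcs, a source $s$ and a sink $t$, and let each arc $a$ have a real capacity $c(a)>0$. Parallel arcs are permitted. Relative to a feasible flow $x$, of value $v(x)$, the arc $a$ has residual capacity $c(a)-x(a)$ in its own direction and $x(a)$ in the opposite one. An augmenting path is an elementary path from $s$ to $t$ whose residual capacities are all positive. The least of them is its *width*.

The algorithm Capacity [7] repeatedly sends as much flow as possible along a widest augmenting path. A *run* is an execution from the zero flow, with ties broken in any manner. We call $c$ *bad* if every run is infinite.

For integer capacities with average $\bar c$, a run has $O(m(\log m+\log\bar c))$ iterations [7], [11]. Queyranne [11] found a bad network, proved that infinite runs converge to a maximum flow, and obtained integer networks requiring $\Omega(m\log \bar c)$ iterations. His example rests on the golden ratio, and most of its capacities are the exact sums of certain infinite series.

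Much less tuning is needed when an adversary chooses the paths, as in the examples of Ford and Fulkerson [9] and Zwick [14]. Takahashi [13] allows an arbitrary irrational capacity, and the example of Backman and Huynh [3] survives almost every small perturbation. On the other hand, for specific rules, smoothed analysis [12] often shows that noise destroys the bad examples. This was proved, for random costs, for the successive shortest path algorithm [5]; see also [6]. We know of no corresponding study of Capacity.

One might expect random capacities to make Capacity finite, since its flows converge and the arc set of the minimum cut is almost surely unique. We show that this is false, so that the average and smoothed numbers of iterations of this polynomial algorithm are infinite on some digraphs. The reason is that Capacity can be led to send flow through arcs which must be empty in the end. While it withdraws this flow, the residual capacities that matter are amounts which it has itself sent. These obey exact linear relations, whatever the noise.

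The digraph is constructed in section 2. It is very large, and we do not try to minimize it. In section 3 we show that bad vectors are always nowhere dense, and we give a class of digraphs on which noise does ensure quick termination. Section 4 deals with random integer capacities.

## 2. A bad digraph for random capacities

Let $D^h$ denote $h$ copies of $D$ having only $s$ and $t$ in common.

**Theorem 1:** There is an acyclic digraph $D$ such that, for every probability density $f$ on $(0,\infty)$, independent capacities with density $f$ are bad with probability $p_f>0$. On $D^h$ they are bad with probability at least $1-(1-p_f)^h$.

We begin with an abstract form of the mechanism of [11]. Our cells correspond to the special arcs of that paper, and our tracks to its families of supplementary arcs.

A *system* consists of finitely many *tracks* $j$, finitely many *cells* $e$, and signs $\sigma_{ej}\in\{-1,0,1\}$. Track $j$ *visits* $e$ if $\sigma_{ej}\ne0$. For a vector $S=(S_j)$ put
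$$y_e(S)=\sum_j\sigma_{ej}S_j .$$
We call $S$ a *state* if all $S_j$ and all $y_e(S)$ are nonnegative. A *move* passes from a state $S$ to a state $S'$ by lowering one coordinate $S_j$ by an amount $w>0$, in such a way that

- (M1) $w>S_i$ for all $i\neq j$;
- (M2) either $S'_j=0$, or $y_e(S')=0$ for some cell $e$ with $\sigma_{ej}=1$.

**Proposition 2:** There are a system, a constant $\kappa>0$, and a set $\mathcal E$ of states of positive Lebesgue measure, such that every $S\in\mathcal E$ satisfies
$$S_j>0\ \text{ for all } j,\qquad y_e(S)>0\ \text{ for all } e,\qquad \sum_j S_j<1, \tag{1}$$
and starts an infinite sequence of moves. Moreover, for each $S\in\mathcal E$ and all sufficiently small $\eta>0$, every vector within $\eta$ of $S$ in each coordinate starts a sequence of at least $\kappa\log(1/\eta)$ moves.

We defer the proof to the Appendix. The task here is to realize this system in a network without imposing any equation on the capacities.

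**The core.** Call the tracks and cells of Proposition 2 *main*, and order the main cells arbitrarily. We enlarge the system twice.

- Between any two main cells visited consecutively by a main track $j$, insert in the order a new cell, called a *valve* of $j$. It has sign $+1$ for $j$ and $0$ for the other main tracks.
- For each cell $e$, main or valve, add a new track, the *stub* of $e$. It visits only $e$, with sign $+1$.

Let $n$ be the total number of tracks. Each track $j$ receives two vertices $s_j,t_j$, and each cell $e$ two vertices $e^-,e^+$. Arrange them vertically: all the $s_j$ at the bottom, then the cells in order with $e^+$ just above $e^-$, and all the $t_j$ at the top.

The *route* of $j$ goes from $s_j$ to $t_j$ through the cells visited by $j$, in order. It crosses $e$ from $e^-$ to $e^+$ if $\sigma_{ej}=1$, and from $e^+$ to $e^-$ if $\sigma_{ej}=-1$. Its other steps, which all go upward, are the *links* of $j$. Different tracks have different links.

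The *core* has one arc for each link and one for each cell, and **all these arcs are directed downward**. Thus an augmenting path can climb an arc of the core only by cancelling flow. Sending an amount $S_j$ from $t_j$ to $s_j$ along each route puts the flow $S_j$ on every link of $j$ and the flow $y_e(S)$ on the cell $e$. We then say that the core *carries* $S$.

**The outer arcs.** Consider the following list of operations.

1. Fill every stub.
2. For each main track $j$ in turn: drain the stubs of the cells with $\sigma_{ej}=1$, fill $j$, drain $j$, and fill these stubs again.
3. Drain every stub.

Number the operations $k=1,\dots,K$. For each one that fills a track $j$, add two arcs $(s,t_j)$ and $(s_j,t)$. For each one that drains $j$, add two arcs $(s,s_j)$ and $(t_j,t)$. Finally give each track two more arcs $(s,s_j)$ and $(t_j,t)$, its *service arcs*. This completes $D$, which is clearly acyclic.

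**The capacities.** Let $\alpha_k$ and $\beta_k$ be the capacities of the arcs of operation $k$ at $s$ and at $t$ respectively. For each track $j$, let $S^*_j$ be the sum of the $\alpha_k$ over its fills minus the sum over its drains. For a main track drained by operation $k$, this is $\alpha_{k-1}-\alpha_k$.

Put $B=4Kn$, take any $M\ge10B$, and impose the following conditions.

- (a) $M-1<\alpha_1<M$, and $3<\alpha_{k-1}-\alpha_k<4$ for every operation $k\ge2$ which does not drain a main track.
- (b) The main coordinates of $S^*$ satisfy (1) in the main system, and the stub coordinates of $S^*$ are distinct.
- (c) $\alpha_k+1<\beta_k<\alpha_k+2$ for a fill, and $\alpha_k<\beta_k<\alpha_{k-1}$ for a drain.
- (d) The service arcs have capacities in $(\alpha_K-1,\alpha_K)$, and the arcs of the core have capacities in $(M+B,M+B+1)$.

Write $c(a)=M+\xi(a)$. Every track is filled and drained equally often, so $S^*$ and these conditions depend only on $\xi$. They define a bounded open set $\Omega\subset\mathbb R^A$ of vectors $\xi$. Note that $M>\alpha_1>\dots>\alpha_K>M-4K$, and that $\beta_k<\alpha_{k-1}$ for all $k\ge2$.

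**Lemma 3:** Let $\xi\in\Omega$ and $k\le K$. In every run, iteration $k$ sends $\alpha_k$ along the path formed by the two arcs of operation $k$ and the route of its track. Hence the core carries $S^*$ after $K$ iterations.

*Proof:* We first check that the flows described are feasible. Call a track *full* if its latest operation is a fill, and *empty* otherwise. The amount on a track is an alternating sum of decreasing numbers $\alpha_l$. A full track therefore carries less than $M$, and at least the $\alpha_l$ of its latest fill. An empty track carries an amount in $[0,4K)$. So the links are feasible.

At any time, at most one full track has sign $+1$ at a given cell $e$. The flow on $e$ is thus at most $M+B$. Negative contributions to this flow come only from main tracks, and occur only after part 1 of the list. By then the stub of $e$ always carries more than 3, while the empty main tracks together carry less than 1. If a main track with sign $-1$ at $e$ is full, with amount $\alpha_l$, then the stub of $e$ is full and carries at least $\alpha_{l-1}>\alpha_l+3$. So the flow on $e$ is nonnegative.

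It follows that the path described is augmenting, with width exactly $\alpha_k$. Let $P$ be any augmenting path of width at least $\alpha_k$ at that moment. The arcs of earlier operations have residual capacities below 4. The arcs of later operations and the service arcs have capacities below $\alpha_k$. So $P$ begins and ends with the arcs of operation $k$, and in between it joins, within the core, the two ends of the route of the track $j$ concerned. It is subject to three restrictions:

- it cannot visit $s_i$ or $t_i$ for $i\ne j$, since these vertices meet only one arc of the core;
- it cannot climb a link of an empty track;
- it cannot descend a valve whose stub is full, since the residual capacity there is below $B+1+4K<\alpha_k$.

Suppose that $j$ is the stub of $e$. Then all main tracks are empty, so $P$ could pass from $e$ to another cell only downward, and could never return. Thus $P$ follows the route of $j$.

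Suppose that $j$ is main. Every other main track $i$ is empty, and the stubs of its valves are full. A link of $i$ which does not meet $s_i$ or $t_i$ lies in a chain consisting of a link, a valve and a link. If $P$ entered this chain it would have to traverse it, which is impossible in either direction. So $P$ uses no links but those of $j$, and again follows the route of $j$. #

From now on the service arcs are the only unsaturated arcs leaving $s$.

**Lemma 4:** Suppose that the flow value has increased by at most $2B$ since iteration $K$, and that the core carries a state $S\le S^*$ of the enlarged system. Let $S\to S'$ be a move which lowers $S_j$ by $w$, and suppose that all the arcs $(s_i,t)$ have residual capacity less than $w$. Then the next iteration sends $w$ up the route of $j$, after which the core carries $S'$.

*Proof:* Consider the route of $j$ with its two service arcs. These two arcs, and the cells which the route descends, have residual capacities above $B\ge w$. The arcs which it climbs have residual capacities $S_j$, or $y_e(S)$ with $\sigma_{ej}=1$. These are at least $w$ because $S'$ is a state, and one of them equals $w$ by (M2). So this path has width $w$.

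Any path $P$ of width at least $w$ enters the core at the bottom and leaves it at the top. By (M1), the only links it can climb are those of $j$. Draw a horizontal line just below the first cell, one between any two consecutive cells, and one just above the last cell. Each line is crossed by exactly one link of $j$ and by no cell. Hence $P$ crosses each line upward exactly once, and never downward. Every link crosses some line, so $P$ uses all the links of $j$ and no others. #

*Proof of Theorem 1:* Let $\xi\in\Omega$. After iteration $K$, every run goes through three stages.

First, the stubs carry distinct amounts greater than 3, the main tracks carry less than 1, and the arcs $(s_i,t)$ have residual capacities in $(1,2)$. Lowering the largest stub to zero is a move. By Lemma 4, the stubs are brought to zero one after another.

Next, as long as some arc $(s_i,t)$ is unsaturated, there is a path $s,s_i,t$ of width greater than 1. A path as wide as this can climb no link, so every widest path is of this form. The arcs $(s_i,t)$ are thus saturated one at a time, and the flow in the core does not change.

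Finally, the core carries just the main part of $S^*$. Moves of the main system are moves of the enlarged one, and by Lemma 4 the run reproduces any sequence of them. The first hypothesis of that lemma holds throughout, since the three stages send at most $\sum_jS^*_j+2K\le2B$.

Let $\Omega^*$ be the set of $\xi\in\Omega$ for which the main part of $S^*$ lies in $\mathcal E$. We have shown that $M\mathbf 1+\xi$ is bad for all $\xi\in\Omega^*$ and all $M\ge10B$. The main coordinates of $S^*$ are distinct differences $\alpha_{k-1}-\alpha_k$, so they belong to a linear coordinate system on $\mathbb R^A$. Once they are chosen in $\mathcal E$, conditions (a) to (d) leave a nonempty open set for the other coordinates. By Fubini's theorem, $\Omega^*$ has positive measure.

Choose $\rho$ with $\Omega\subset[-\rho,\rho]^A$, and let $c_0>0$ be a Lebesgue density point of $\{f>0\}$. Badness is invariant under scaling, so for all small $\delta>0$ the set $c_0\mathbf 1+\delta\Omega^*$ consists of bad vectors. It occupies a fixed positive fraction of the cube $c_0\mathbf 1+\delta[-\rho,\rho]^A$. The fraction of this cube on which the joint density vanishes tends to zero with $\delta$. Hence $p_f>0$.

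In $D^h$ each augmenting path lies in one copy, so a finite run induces a finite run in every copy. One bad copy therefore makes the whole network bad. #

Parallel arcs are not essential. One may subdivide every arc, requiring the capacity of the second half to exceed that of the first by an amount in $(0,1)$. The runs are unchanged, and the same proof applies.

## 3. Termination

A *cut* is a set $X$ of vertices containing $s$ but not $t$. Let $A(X)$ be the set of arcs leaving it, $c(X)$ their total capacity, and $v^*$ the least value of $c(X)$.

Let $w$ be the largest width of an augmenting path, and let $X_w$ be the set of vertices reachable from $s$ through residual capacities greater than $w$. This set is a cut. The residual capacities leaving any cut $X$ add up to $c(X)-v(x)$. We thus have the familiar inequalities (see [7], [11])
$$w\ \le\ v^*-v(x)\ \le\ c(X_w)-v(x)\ \le\ mw. \tag{2}$$

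They imply that the set of positive measure found above cannot be replaced by an open set.

**Theorem 5:** For every digraph, there is a dense open set of capacity vectors for which all runs are finite.

*Proof:* Take a positive rational vector $c^0$, which we may scale to be integral, and number the arcs $a_1,\dots,a_m$. Give $a_i$ the capacity $c^0(a_i)+\epsilon^i$ in $\mathbb Z[\epsilon]$, where a polynomial is called positive if its lowest nonzero coefficient is positive. Capacity can be executed in this ordered group, and (2) remains true.

By (2), $w$ and $v^*-v(x)$ have the same lowest degree. Each iteration therefore reduces the lowest coefficient of $v^*-v(x)$, a positive integer, by at least 1. The degrees are at most $m$, so every run is finite. By König's lemma there are only finitely many runs.

These runs are determined by the signs of finitely many nonzero integer linear forms in the capacities. None of these forms vanishes at our polynomials, which are linearly independent. The signs are thus unchanged if $\epsilon$ is replaced by a small positive real number, and they persist in a neighborhood of the resulting vector. Such neighborhoods come arbitrarily close to $c^0$. #

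Call a digraph *rigid* if distinct cuts $X$ have distinct arc sets $A(X)$. This holds for a connected digraph in which every arc has an opposite arc. It also holds if every vertex other than $s$ and $t$ receives an arc from $s$ or sends an arc to $t$. The latter class includes transportation networks and the bad network of [11], so the next theorem shows that this example does not survive noise.

**Theorem 6:** Let the capacities of a rigid digraph be independent, with densities on $[0,1]$ bounded by $\varphi$. Then the expected number of iterations of the longest run is at most $m(3\ln m+\ln\varphi+3)$.

*Proof:* We may assume that there are at least two cuts. Let $X^*$ and $X'$ be the best and the second best, and put $\Delta=c(X')-c(X^*)$. We bound $\Delta$ by the isolation argument of [10], [4].

Some arc $a$ lies in $A(X')$ and not in $A(X^*)$. Otherwise, by rigidity, $A(X')$ would be a proper subset of $A(X^*)$, and would be cheaper. For this arc,
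$$\Delta=\min\{c(X):a\in A(X)\}-\min\{c(X):a\notin A(X)\}.$$
For a fixed $a$, the right side is $c(a)$ plus a function of the other capacities. Hence $\Pr(\Delta\le\delta)\le m\varphi\delta$ for all $\delta>0$, and the expectation of $\ln(1/(m\varphi\Delta))$ is at most 1.

By (2), after $k$ iterations we have $v^*-v(x)\le me^{-k/m}$. So $v^*-v(x)<\Delta/m$ after at most $m\ln(m^2/\Delta)+1$ iterations. From then on, (2) gives $c(X_w)-v^*\le mw<\Delta$, that is, $X_w=X^*$. All the residual capacities leaving $X^*$ are then at most $w$.

If the chosen path leaves $X^*$ exactly $i$ times, it exhausts $i$ residual arcs leaving $X^*$. It enters $X^*$ only $i-1$ times, and so creates at most $i-1$ new ones. The number of these arcs decreases at each iteration, and at most $m$ iterations remain. The total is at most $m\ln(m^2/\Delta)+m+1$, and we take expectations. #

## 4. Average behavior for networks with integer capacities

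Integer capacities make every run finite. In [11], long runs are obtained by rounding the bad network. The same idea now gives long runs for most capacity vectors.

**Theorem 7:** There is a constant $\gamma>0$ with the following property. Let $h\ge1$ and $U\ge2$, and let the $m$ arcs of $D^h$ have independent capacities, uniform in $\{1,\dots,U\}$. With probability at least $1-e^{-\gamma m}$, every run has at least $\gamma m\log U$ iterations.

*Proof:* Consider one copy of $D$, and write $c(a)=\lceil U\zeta(a)\rceil$ with $\zeta$ uniform in $(0,1)^A$. Fix $\delta\le1/(20B)$ so small that $\frac12\mathbf 1+\delta\Omega$ lies in the unit cube. With some probability $p>0$, we have $\zeta=\frac12\mathbf 1+\delta\xi$ with $\xi\in\Omega^*$.

For such a $\zeta$, write $c/U=\frac12\mathbf 1+\delta\xi'$. Then $\xi'$ is within $1/(\delta U)$ of $\xi$, so it lies in $\Omega$ when $U$ is large. The main part of its vector $S^*$ is within $2/(\delta U)$ of a fixed point of $\mathcal E$. By Proposition 2 and the proof of Theorem 1, every run then has at least $\frac\kappa2\log U$ iterations, for all large $U$.

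By Fatou's lemma there is a $U_0$ such that, for $U\ge U_0$, this bound holds with probability at least $p/2$. The copies are independent. By Chernoff's inequality, at least $ph/4$ of them satisfy the bound, except with probability exponentially small in $h$. For $U<U_0$ it suffices that each copy needs at least one iteration. #

For $U\ge m$, the order of the bound of Edmonds and Karp is thus attained on average, under every rule for ties.

## Appendix: Proof of Proposition 2

We first find a piecewise linear recurrence which, on a set of positive measure, shrinks at every step without reaching zero. We then encode it by moves.

*Brun's map* sends a triple $b_1\ge b_2\ge b_3\ge0$ to $(b_1-b_2,b_2,b_3)$, rearranged in decreasing order. Let $a_k$ be the first coordinate of the $k$-th iterate. Clearly $a_k/2\le a_{k+1}\le a_k$. The following fact is known; the invariant density comes from [2], see also [1].

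**Lemma 8:** For almost every triple, $-\frac1k\log a_k$ tends to a positive limit $\lambda$.

*Proof:* The three inverse branches of the map are unimodular, and send $b$ to
$$(b_1+b_2,b_2,b_3),\qquad(b_1+b_2,b_1,b_3),\qquad(b_1+b_3,b_1,b_2).$$
The function $1/(b_1b_2(b_1+b_3))$ is homogeneous of degree $-3$, and its values at these three points add up to its value at $b$. So the map, normalized by $b_1=1$, preserves the density $1/(b_2(1+b_3))$ on the triangle $1>b_2>b_3>0$. This density is integrable. Apply Birkhoff's ergodic theorem to the bounded positive function $\log(a_0/a_1)$. #

Brun's map shrinks only on average, and may stall for long periods. To obtain a steady decrease, we build large Fibonacci multiples of its small values and then descend through them. Going up and down a Fibonacci scale by additions and subtractions is a device of Floyd and Knuth [8].

**Lemma 9:** There are a map $F:\mathbb R^7\to\mathbb R^7$ composed of finitely many additions, subtractions and maxima, a constant $C$, and a set $Z$ of positive measure, with the following property. For $z\in Z$, the iterates $z(\tau)=F^\tau(z)$ and their first coordinates $u(\tau)$ satisfy
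$$\|z(\tau)\|_\infty=u(\tau),\qquad u(\tau+1)\le u(\tau)/2,\qquad \inf_\tau C^\tau u(\tau)>0. \tag{3}$$

*Proof:* Write $z=(u,u',p,p',b_1,b_2,b_3)$ and put $R(u,u')=(2u+u',u+u')$. This map has an integral inverse. If $0\le u'\le u$, it multiplies the first coordinate by a factor between 2 and 3, and the new second coordinate lies between one half and the whole of the new first coordinate.

For an integer $N$ to be chosen, one step does the following.

1. Replace $u'$ and $p'$ by their positive parts.
2. Apply Brun's map $N$ times to $b$, and apply $R^2$ to $(p,p')$.
3. If $u'>0$, apply $R^{-1}$ to $(u,u')$. Otherwise replace $(u,u')$ by $(p,p')$, and then $(p,p')$ by $(b_1,0)$.

We start with $b_1>b_2>b_3>0$, $p>18^3b_1$, $u>18p$, and $u',p'\in(-u,0)$. Put $\ell_i=2^{i+1}-1$ and $\tau_i=\ell_0+\dots+\ell_{i-1}$. Let $e_0$ and $e_1$ be the initial values of $u$ and $p$, and let $e_{i+1}=a_{N\tau_i}$ for $i\ge1$. We want
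$$e_{i+1}\le18^{-\ell_i}e_i\qquad\text{for all } i\ge0. \tag{4}$$

For $i=0,1$ this follows from the initial conditions. For almost every triple, all large $N$ satisfy $\lambda N\ge6\log18$ and $|\log a_k+\lambda k|\le\lambda k/6$ for all $k\ge N$. For $i\ge2$ we have $1\le\tau_{i-1}\le\ell_{i-1}$ and $\ell_i\le3\ell_{i-1}$. For such $N$, therefore,
$$\log\frac{e_{i+1}}{e_i}\le-\lambda N\ell_{i-1}+\frac{\lambda N}{6}(\tau_i+\tau_{i-1})\le-\frac{\lambda N\ell_{i-1}}2\le-\ell_i\log18 .$$
Hence one fixed $N$ gives (4) on a set $Z$ of positive measure.

Since $\ell_{i+1}-1=2\ell_i$, induction shows that at time $\tau_i+r$, with $0\le r<\ell_i$,
$$(u,u')=R^{\ell_i-1-r}(e_i,0),\qquad (p,p')=R^{2r}(e_{i+1},0).$$
At time 0 this is understood after taking positive parts. By (4) we have $p\le9^re_{i+1}\le e_i\le u$, and also $b_1\le e_{i+1}$. So $u$ is the largest coordinate in absolute value.

A step which applies $R^{-1}$ divides $u$ by at least 2. Any other step replaces $u=e_i$ by at most $9^{\ell_i}e_{i+1}\le e_i/2$. Finally $u(\tau)\ge a_{N\tau}\ge2^{-N\tau}a_0$. This proves (3) with $C=2^N$.

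It remains to remove the test in part 3. Along these orbits, $\omega=8\min(2u',u)$ equals $8u$ in the first case and $0$ in the second. For any coordinate, let $o_1$ and $o_2$ be the outputs prescribed in the two cases. Both are at most $8u$ in absolute value, so the correct one equals
$$\max(-\omega,\min(\omega,o_1))+\max(\omega-8u,\min(8u-\omega,o_2)).$$
Minima and sorting can be expressed by maxima and subtractions, so this defines $F$. #

**A circuit.** We use circuits with gates $1,\dots,L$, of which the first seven hold the input. Each later gate $g$ has a nonempty family $\mathcal I_g$ of sets of earlier gates, and takes the value
$$d_g=\max_{I\in\mathcal I_g}\Big(-\sum_{i\in I}d_i\Big). \tag{5}$$
A negation, a copy, a sum or a maximum needs a bounded number of such gates. So some circuit computes $F$, and its gate values are at most $\Gamma$ times the norm of the input in absolute value, for some integer $\Gamma\ge1$.

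Chain $T$ copies of this circuit. Append distinct *output gates* holding the seven coordinates of $-z(T)$ and the numbers $-2^r\Gamma u(T)$, $0\le r<T$, the latter computed by repeated addition and doubling. The total number of gates is $L=O(T)$, so we may fix $T$ with $2^T\ge20L$.

For $z\in Z$, put $\epsilon_k=\Gamma u(kT)$, and let $d_g^k$ be the value of gate $g$ on the input $z(kT)$. By (3),
$$|d^k_g|\le\epsilon_k,\qquad 20L\,\epsilon_{k+1}\le\epsilon_k. \tag{6}$$

**The system.** There are two *banks* of tracks, numbered 0 and 1. Each consists of $3L$ tracks, in the order
$$P_1,\dots,P_L,\quad Q_1,\dots,Q_L,\quad X_1,\dots,X_L .$$
We use the same letters for the values of these tracks, and in each bank we put $Y_g=X_g+Q_g-P_g$. Assign the levels
$$\nu(P_g)=20L-8g,\qquad\nu(Q_g)=12L-4g,\qquad\nu(X_g)=8L-4g .$$
They decrease along the bank in steps of at least 4, and $\nu(X_g)=\nu(P_g)-\nu(Q_g)$.

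We specify each cell by its linear form, and name one track as its *owner*.

- (i) In each bank, for $g>7$ and $I\in\mathcal I_g$, the track $X_g$ owns the cell $Y_g+\sum_{i\in I}Y_i$.
- (ii) Every other track $j$ owns one cell $S_j+\sum_{i\in I}Y_i$, where the $Y_i$ belong to the opposite bank. Here $I$ consists of the output gates $-2^r\Gamma u(T)$ for the powers $2^r$ in the binary expansion of $\nu(j)$. If $j=X_g$, it also contains the output gate for the $g$-th coordinate of $-z(T)$.

All coefficients are $0$ or $\pm1$, and the owner has coefficient $+1$.

**The states.** The values of *round* $k$, intended for bank $k \bmod 2$, are
$$P_g=\nu(P_g)\epsilon_k,\qquad Q_g=\nu(Q_g)\epsilon_k,\qquad X_g=P_g-Q_g+d^k_g .$$
In round 0 only, we allow each $P_g$ and $Q_g$ to deviate from this by less than $\epsilon_0/10$, keeping the formula for $X_g$. In every round $Y_g=d_g^k$.

Put $H=100L^2\epsilon_0$. Choose $4L-7$ *dummy* values in $(H,2H)$, decreasing with gaps greater than $21L\epsilon_0$. Let $\theta_1,\theta_2,\dots$ list the dummy values and then the values of rounds $0,1,2,\dots$ in order.

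Assign these terms to the $6L$ tracks cyclically, beginning with $X_8$ of bank 0. The dummy values then go to $X_8,\dots,X_L$ of bank 0 and to all of bank 1, and each round goes to its intended bank. The initial vector $S$ consists of $\theta_1,\dots,\theta_{6L}$. *Step* $q$ replaces $\theta_q$ by $\theta_{q+6L}$. We show that every step is a move.

*Condition (M2).* When a track receives its value of round $k$, the earlier tracks of its bank hold their values of round $k$. If $k\ge1$, the opposite bank holds round $k-1$. By (5) and the choice of the output gates, the new value therefore obeys this rule:

(R) It is the least value for which all the cells owned by the track are nonnegative.

In particular, one of these cells vanishes.

*Condition (M1).* By (6), each value of round $k$ is within $1.2\,\epsilon_k$ of its level times $\epsilon_k$, and lies in $[\epsilon_k,20L\epsilon_k]$. If $\theta_q$ belongs to round $k$, it follows that $\theta_q-\theta_{q+1}\ge1.6\,\epsilon_k$ and $\theta_{q+6L}\le\epsilon_k$. If $\theta_q$ is a dummy value, then $\theta_q-\theta_{q+1}>21L\epsilon_0$ and $\theta_{q+6L}\le20L\epsilon_0$. With the last part of (3), we obtain
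$$\theta_q\ge\mu C_1^{-q},\qquad\theta_q-\theta_{q+6L}-\theta_{q+1}\ge\mu C_1^{-q}\qquad(q\ge1), \tag{7}$$
where $C_1>1$ is a constant and $\mu>0$ depends on $S$. Thus the sequence is positive and decreasing, and (M1) holds.

*The cells stay nonnegative.* Initially all of them are positive. Indeed, the dummy values make every $Y_g$ of bank 1 positive. A cell built on the $Y_g$ of bank 0 has an owner with a dummy value, which exceeds $H$, and its negative terms total at most $20L^2\epsilon_0$.

Now read the tracks of a cell in cyclic order, starting just after its owner. Those with sign $-1$, which are tracks $P_g$ of a single bank, come before all those with sign $+1$. Every step lowers a track. So between two consecutive steps on the owner, the value of the cell is first nondecreasing and then nonincreasing. The same is true from the start up to the first step on the owner. The value is nonnegative at the start and, by (R), after each step on the owner. It is therefore always nonnegative.

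Hence $S$ starts an infinite sequence of moves.

*Measure.* The vector $S$ is the image, under an invertible linear map, of the following data: the point $z$, the values $P_g,Q_g$ of round 0, and the dummy values. For each $z\in Z$, the other data range over a nonempty open set. By Fubini's theorem, the vectors $S$ form a set of positive measure.

*Perturbation.* Change each coordinate of $S$ by at most $\eta$, and generate a sequence $\theta'_q$ from the new vector by the rule (R). For small $\eta$, all cells are still positive at the start. Each new term is a maximum of signed sums of fewer than $6L$ earlier terms, so $|\theta'_q-\theta_q|\le(6L)^q\eta$.

The left sides of (7) therefore remain positive for
$$q\le\frac{\log(1/\eta)}{\log(6LC_1)}-O(1),$$
where the last term depends on $S$. The verification of step $q$ above uses only (R), the initial positivity of the cells, and the positivity of these quantities up to index $q+12L$. So at least $2\kappa\log(1/\eta)$ steps are moves when $\eta$ is small, where $\kappa=1/(3\log(6LC_1))$.

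Finally, keep a bounded part of our set of vectors $S$ which still has positive measure, and scale it so that $\sum_jS_j<1$. Scaling preserves moves and changes $\log(1/\eta)$ only by a constant. The resulting set $\mathcal E$ has all the properties stated in Proposition 2. #
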